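\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=3cm]{geometry}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate,1]{label={(\roman*)}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\maj}{\succcurlyeq}
\newcommand{\cmaj}{\succcurlyeq_{\mathrm{c}}}

\title{Exact equivariant majorization of full-rank quantum states:\\ conversion rates and catalysis}
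\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let a compact Lie group act on two finite-dimensional quantum systems. We determine the optimal rate at which equivariant channels convert copies of one full-rank state, or finite tuple of such states, into copies of another without any error. The rate is an infimum of ratios of additive single-copy monotones: quantum Fisher informations, and two families of R\'enyi type obtained by complex interpolation. One family is evaluated on the orbit of the \emph{complexified} group, and we show that its non-real points cannot be omitted. The same monotones decide whether one full-rank state can be transformed into another, to arbitrary accuracy, with a finite-dimensional full-rank catalyst that is returned exactly and uncorrelated. They also generate all additive monotones on full-rank states. For an input state of arbitrary rank and a full-rank target, the rate is a limit of the same formula, and it is positive precisely when every symmetry of the input is a symmetry of the target.
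\end{abstract}

\section{Introduction}

A tuple of quantum states $(\rho_1,\dots,\rho_k)$ majorizes $(\rho'_1,\dots,\rho'_k)$ if a single channel maps each $\rho_j$ to $\rho'_j$. When a compact group $G$ acts on both systems and the channel has to be equivariant, this relation contains the conversion problems of several resource theories. The case $k=1$ is the theory of asymmetry \cite{GS}. The case $k=2$, with time translations and the Gibbs state, is that of thermal processes. A criterion for the one-shot relation is given in \cite{GJBDM}. We ask which properties of a single copy decide what can be done with many copies or with a catalyst.

Bunth and Vrana \cite{BV} approached this question by replacing each state with its orbit and relaxing the equalities to operator inequalities. They obtained monotones of the form $\widetilde D_\alpha(\rho(x)\|M(\sigma))$, a sandwiched R\'enyi divergence between a point of an orbit and a geometric mean of other points. For commuting orbits these characterize transformations that are accurate up to subexponential factors. For exact or catalytic transformations they give necessary conditions. A commuting orbit of a connected group is a single point, so continuous symmetries are beyond the reach of the commutative theory.

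Several neighbouring problems have been solved. Exact conversion in large samples is understood for finite tuples of probability distributions \cite{MPST,FFHT}. Roy \cite{Roy} used complex interpolation on two circles to classify the additive quantum R\'enyi divergences of full-rank pairs, and he also classified the geometric means of \cite{BV}. When a vanishing error in trace norm is allowed, Yamaguchi and Tajima \cite{YT} found the rate for all compact Lie groups in terms of stabilizers and local quantities of Fisher type; see also \cite{KM,MT}. To our knowledge, no formula was known for the exact rate between mixed states under a group of positive dimension.

We give such a formula for every compact Lie group and all tuples of full-rank states. Extend the orbit to the complexification $G_\CC$ by setting $\rho(g,j)=\pi(g)\rho_j\pi(g)^{-1}$, where $\pi$ is the representation. Let $\phi$ assign to each point of the unit circle either a point of the real orbit or the identity operator. Let $w_\phi$ be the measure of the set carrying the identity, and let $M_\phi$ be the operator obtained by complex interpolation at the centre. With $1/p=1-1/q=(w_\phi+w_\psi)/2$, put
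\[
D^+_{\phi,\psi,x}(\rho)=\log\bigl\|M_\phi^{-1/2}\rho(x)M_\psi^{-1/2}\bigr\|_p,\qquad
D^-_{\phi,\psi}(\rho)=-\log\bigl\|M_\psi^{1/2}M_\phi^{1/2}\bigr\|_q .
\]
Here $x=(g,j)$ with $g\in G_\CC$, so $\rho(x)$ need not be Hermitian. Let $\cD$ consist of these functions and a family of quantum Fisher informations. Our main result, Theorem~\ref{thm:rate}, says that the optimal rate of exact equivariant conversion is
\begin{equation}\label{eq:rate}
R^*(\rho\to\rho')=\inf_{D\in\cD,\ D(\rho')>0}\frac{D(\rho)}{D(\rho')}.
\end{equation}
Theorem~\ref{thm:catalysis} says that $D(\rho)\ge D(\rho')$ holds for all $D\in\cD$ iff $\rho'$ is a limit of tuples that can be reached from $\rho$ with a finite-dimensional full-rank catalyst, returned exactly and uncorrelated. The family $\cD$ is infinite, but each member is a function of one copy.

At real points $x$ the functions $D^\pm$ are of the two-circle type studied in \cite{Roy}, and we claim no novelty for that construction. Our contribution is the extension to complex points and the proof that the resulting list is complete. Without the complex points it is incomplete, already for a qutrit under time translations.

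The proof constructs channels by complex geometry and does not use preordered semirings. A channel $T$ from $n$ copies to $m$ copies gives a plurisubharmonic function $\frac1n\log\Tr[(c^*c)^{\otimes m}T((aa^*)^{\otimes n})]$ of two matrices $a,c$. The conversion problem prescribes its values on two intersecting real submanifolds. We go in the opposite direction. The inequalities for $D^\pm$ and Poletsky's disc theorem give a nonsmooth function with the prescribed values. The main work is to smooth it without changing those values. At the intersection of the submanifolds this is where the Fisher informations enter. We then pass to a polynomial. By a theorem of Catlin and D'Angelo a power of it is a Hermitian sum of squares, and this power encodes a channel.

Section~\ref{sec:prelim} collects the tools. Section~\ref{sec:main} introduces the monotones, carries out the construction and proves the two main theorems. Section~\ref{sec:applications} treats inputs of arbitrary rank, additive measures of asymmetry, and thermal processes.

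\section{Preliminaries}\label{sec:prelim}

Hilbert spaces are finite dimensional, $\|\cdot\|_p$ is the Schatten norm, and the unit circle $\TT$ carries normalized arc length. We abbreviate plurisubharmonic to psh. The Levi form is $\cL\Psi(v)=\partial_\lambda\bar\partial_\lambda\Psi(z+\lambda v)|_{\lambda=0}$. For nonsmooth $\Psi$, bounds on it are meant in the sense of distributions.

\begin{theorem}[Wiener--Masani \cite{WM}]\label{thm:WM}
Let $B$ be a measurable function from $\TT$ to the positive definite matrices, with $B$ and $B^{-1}$ bounded. There is a holomorphic matrix function $F$ on the unit disc, with $F$ and $F^{-1}$ bounded, such that $FF^*=B$ almost everywhere on $\TT$. It is unique up to a constant unitary factor on the right.
\end{theorem}

The next lemma is a standard instance of interpolation of families of norms \cite{CCRSW}.

\begin{lemma}\label{lem:schatten}
Let $p:\TT\to[1,\infty]$ be measurable with finitely many values, and let $1/p_0=\int1/p$. For every nonzero rectangular matrix $b_0$,
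\[
\log\|b_0\|_{p_0}=\min\int_\TT\log\|b(\zeta)\|_{p(\zeta)},
\]
where $b$ ranges over the bounded holomorphic functions on the disc with $b(0)=b_0$.
\end{lemma}
\begin{proof}
Let $\|b_0\|_{p_0}=1$ and $b_0=u|b_0|$. Take $\theta$ holomorphic with $0\le\re\theta\le1$, boundary values $\re\theta=1/p$, and $\theta(0)=1/p_0$. Then $b=u|b_0|^{p_0\theta}$ has $\|b(\zeta)\|_{p(\zeta)}=1$; if $p_0=\infty$, take $b$ constant. The same construction with conjugate exponents extends a norming functional of $b_0$ to a function $\tilde b$. For any competitor $b$, subharmonicity of $\log|\Tr\tilde bb|$ and H\"older's inequality give the lower bound.
\end{proof}

\begin{theorem}[Poletsky \cite{Pol}]\label{thm:Poletsky}
If $U:\CC^N\to[-\infty,\infty)$ is upper semicontinuous, then $z\mapsto\inf\int_\TT U\circ b$ is psh or identically $-\infty$. The infimum is over the maps $b$ that are holomorphic near the closed unit disc and satisfy $b(0)=z$.
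\end{theorem}

\begin{theorem}\label{thm:geometry}
Let $\mathcal N$ be a holomorphic line bundle on a projective manifold.
\begin{enumerate}
\item \emph{(Richberg \cite[I.5.E]{Dem})} A continuous metric on $\mathcal N$ with strictly psh local weights is a uniform limit of smooth such metrics.
\end{enumerate}
Now fix a smooth metric with strictly psh weights.
\begin{enumerate}[resume]
\item \emph{(H\"ormander \cite[VIII.6]{Dem})} There is a $C$ such that, for large $l$, every smooth $\bar\partial$-closed $\mathcal N^l$-valued $(0,1)$-form $\alpha$ equals $\bar\partial\beta$ with $\sup\|\beta\|\le l^C\sup\|\alpha\|$.
\item \emph{(Bost \cite[Appendix A]{Bost}, see also \cite{Ran})} Let $Z$ be a reduced closed analytic subset and $\epsilon>0$. For large $l$, every holomorphic section $s$ of $\mathcal N^l$ on $Z$ has a global holomorphic extension of supremum norm at most $e^{\epsilon l}\sup_Z\|s\|$.
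\end{enumerate}
\end{theorem}

The form of (ii) stated here follows from the $L^2$ estimate and the interior estimate for $\bar\partial$ on balls of radius $1/l$. We also use the regularized maximum $\max_\eta$ of two numbers \cite[I.5.E]{Dem}. It is smooth, convex and nondecreasing, and it commutes with adding a constant to both arguments. Hence it preserves lower bounds on Levi forms. It is at least the maximum, with equality when the arguments differ by $2\eta$ or more.

Let $\PP$ be a product of two complex projective spaces. A \emph{Hermitian polynomial of bidegree $(n,m)$} is a polynomial $H(z,\tilde z)$ in the homogeneous coordinates of $z$ and the conjugates of those of $\tilde z$, of bidegree $(n,m)$ in each, with $H(\tilde z,z)=\overline{H(z,\tilde z)}$. It satisfies the \emph{strong Cauchy--Schwarz condition} if $H(z,z)>0$, the Levi form of $\log H(z,z)$ is positive definite on $\PP$, and $|H(z,\tilde z)|^2<H(z,z)H(\tilde z,\tilde z)$ for distinct points of $\PP$.

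\begin{theorem}[Catlin--D'Angelo \cite{CD}]\label{thm:CD}
If $H$ satisfies the strong Cauchy--Schwarz condition, then for all large $l$ the function $H(z,z)^l$ is a sum of squared moduli of holomorphic polynomials of bidegree $(ln,lm)$.
\end{theorem}

We need two more lemmas. The first is a version, for several vectors, of the exact Calder\'on property of Hilbert couples \cite{Ameur}.

\begin{lemma}\label{lem:couple}
Let $P_0,P_1$ be positive definite operators on $V$ and let $P_0',P_1'$ be positive definite operators on $V'$. Put $P_t=(1-t)P_0+tP_1$, and define $P_t'$ likewise. Suppose that linear maps $\iota:V_0\to V$ and $\iota':V_0\to V'$ satisfy $\iota^*P_t^{-1}\iota\ge\iota'^*P_t'^{-1}\iota'$ for all $t\in[0,1]$. Then there is an $L:V\to V'$ with $L\iota=\iota'$ and $\|P_i'^{-1/2}LP_i^{1/2}\|_\infty\le1$ for $i=0,1$.
\end{lemma}
\begin{proof}
The maps obeying the two bounds form an intersection of two unit balls. By separation and trace duality it suffices to prove
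\[
|\Tr\iota'Q|\le\sum_{i=0,1}\|P_i^{-1/2}B_iP_i'^{1/2}\|_1\qquad\text{whenever }Q:V'\to V_0,\quad B_0+B_1=\iota Q.
\]
Twice the right side is the infimum of $\sum_i(\Tr B_i^*P_i^{-1}B_iN_i^{-1}+\Tr P_i'N_i)$ over $N_0,N_1>0$. Diagonalize by congruence, so that $N_0=\sum(1-t_l)e_le_l^*$ and $N_1=\sum t_le_le_l^*$ for a basis $(e_l)$ with dual basis $(e^l)$. Minimizing over the decompositions $B_0e^l+B_1e^l=\iota Qe^l$ bounds the sum below by
\[
\sum_l\bigl(\langle\iota Qe^l,P_{t_l}^{-1}\iota Qe^l\rangle+\langle e_l,P'_{t_l}e_l\rangle\bigr).
\]
By the hypothesis and Cauchy--Schwarz, this is at least $2\sum_l|\langle e_l,\iota'Qe^l\rangle|\ge2|\Tr\iota'Q|$.
\end{proof}

\begin{lemma}\label{lem:orbits}
Let $\cK$ be a finite union of orbits in a finite-dimensional real representation of a compact Lie group. Then $\cK$ is the zero set of finitely many polynomials whose differentials span its conormal space at every point. Every equivariant map from $\cK$ to a finite-dimensional representation extends to an equivariant polynomial map.
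\end{lemma}
\begin{proof}
For a $C^1$ function $u$, let $j(u)$ be its value and differential along $\cK$. The map $j$ is equivariant, and the isotypic components of its target are finite dimensional. Polynomials are locally $C^1$-dense and are preserved by isotypic projections. Hence each isotypic component of each $j(u)$ is $j$ of a polynomial. Applied to a smooth extension of an equivariant map, and followed by averaging, this proves the second claim. By the Peter--Weyl theorem it also shows that, if $u|_\cK=0$, then $j(u)$ is a limit of $j(f)$ with $f$ polynomial and $f|_\cK=0$. So generators of the ideal of $\cK$ have the spanning property. They have no other common zero, by the second claim applied to the union of $\cK$ with one more orbit.
\end{proof}

\section{Exact majorization of state families}\label{sec:main}

\subsection{Systems and their monotones}

Fix a compact Lie group $G$ with Lie algebra $\mathfrak g$, and an integer $k\ge1$. Put
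\[
Y=G\times\{1,\dots,k\}\subseteq X=G_\CC\times\{1,\dots,k\}.
\]
A \emph{system} is a unitary representation $\pi$ on $\cH$ together with density operators $\rho_1,\dots,\rho_k$. It is \emph{faithful} if they all have full rank. We denote it by the map $\rho:X\to\cB(\cH)$, $\rho(g,j)=\pi(g)\rho_j\pi(g)^{-1}$. Tensor products and weighted direct sums $\lambda\rho\oplus(1-\lambda)\rho'$ are taken pointwise. An invariant state is regarded as a constant system.

\begin{definition}
We write $\rho\maj\rho'$ if an equivariant channel maps $\rho_j$ to $\rho'_j$ for all $j$. We write $\rho\cmaj\rho'$ if $\rho\otimes\tau\maj\rho'\otimes\tau$ for some faithful system $\tau$. The exact conversion rate is
\[
R^*(\rho\to\rho')=\sup\{m/n: n\ge1,\ m\ge0,\ \rho^{\otimes n}\maj\rho'^{\otimes m}\}.
\]
\end{definition}

By averaging over $G$, as in \cite{BV}, $\rho\maj\rho'$ holds iff some channel satisfies $T(\rho(y))=\rho'(y)$ for all $y\in Y$. Since $Y$ is Zariski dense in $X$, this identity, like any polynomial identity on $Y$, extends to $X$.

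Let $\rho$ be faithful, and set $\rho(*)=I$ for an extra symbol $*$. A \emph{labelling} is a measurable map $\phi:\TT\to Y\sqcup\{*\}$ with finitely many values. Let $w_\phi$ be the measure of $\phi^{-1}(*)$. Factor $\rho\circ\phi=FF^*$ by Theorem~\ref{thm:WM} and put $M_\phi=F(0)F(0)^*$. For a second system $\rho'$ we write $M'_\phi$. The maximum principle for $F$ and $F^{-1}$ gives $\lambda I\le M_\phi\le I$, where $\lambda$ is the least eigenvalue of the $\rho_j$.

\begin{definition}
The set $\cD$ consists of the following functions of a faithful system:
\begin{align*}
D^+_{\phi,\psi,x}(\rho)&=\log\|M_\phi^{-1/2}\rho(x)M_\psi^{-1/2}\|_p,\\
D^-_{\phi,\psi}(\rho)&=-\log\|M_\psi^{1/2}M_\phi^{1/2}\|_q,\\
J_{t,\xi,j}(\rho)&=\Tr Z^*P_t^{-1}(Z),\qquad Z=[\mathrm d\pi(\xi),\rho_j],\quad P_t(B)=(1-t)\rho_jB+tB\rho_j.
\end{align*}
Here $\phi,\psi$ are labellings, $1/p=1-1/q=(w_\phi+w_\psi)/2$, $x\in X$, $t\in[0,1]$, $\xi\in\mathfrak g_\CC$ and $1\le j\le k$.
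\end{definition}

For example, $\phi=\psi\equiv*$ gives $D^+=\log\|\rho(x)\|_1$. For $x\in Y$ and $\phi=\psi\equiv y$ we get the max-divergence of $\rho(x)$ from $\rho(y)$. For $x\in Y$, $\phi=\psi$ and $w_\phi=1/\alpha\in(0,1)$ we get $\frac{\alpha-1}{\alpha}\widetilde D_\alpha(\rho(x)\|M_\phi^{\alpha/(\alpha-1)})$, which on commuting families is a monotone of \cite{BV}.

The properties below are proved by familiar methods \cite{Beigi,Petz,Roy}. For rectangular matrices $a$ put $\|a\|_y=\|\rho(y)^{-1/2}a\|_\infty$ if $y\in Y$, and $\|a\|_*=\|a\|_2$. Lemma~\ref{lem:schatten}, applied to $F^{-1}a$, gives
\begin{equation}\label{eq:disc}
\log\|M_\phi^{-1/2}a_0\|_{2/w_\phi}=\min_{a(0)=a_0}\int_\TT\log\|a(\zeta)\|_{\phi(\zeta)}.
\end{equation}

\begin{proposition}\label{prop:monotones}
Every $D\in\cD$ is monotone under $\maj$, additive under tensor products, nonnegative, and continuous in the states. Moreover, $D(\lambda\rho\oplus(1-\lambda)\rho')$ is a nondecreasing function of $D(\rho)$ and $D(\rho')$.
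\end{proposition}
\begin{proof}
Let $T$ be a channel with Kraus operators $K_i$ and $T(\rho)=\rho'$. The map $a\mapsto Ka=(K_1a,\dots,K_ra)$ satisfies $(Ka)(K\tilde a)^*=T(a\tilde a^*)$. It is therefore a contraction from each of the norms $\|\cdot\|_y,\|\cdot\|_*$ of $\rho$ to the corresponding norm of $\rho'$. By \eqref{eq:disc} it contracts the norms on the left of that formula. H\"older's inequality and the singular value decomposition give
\[
\|M_\phi^{-1/2}BM_\psi^{-1/2}\|_p=\min_{a\tilde a^*=B}\|M_\phi^{-1/2}a\|_{2/w_\phi}\|M_\psi^{-1/2}\tilde a\|_{2/w_\psi},
\]
so $T$ contracts this norm of $B$. Now $e^{D^+}$ is the norm of $\rho(x)$, and $e^{-D^-}$ is the norm of the trace functional, which $T$ preserves. Thus $D^\pm$ are monotone. For $J$, the Kadison--Schwarz inequality gives $TP_tT^*\le P'_t$, which is equivalent to $T^*P_t'^{-1}T\le P_t^{-1}$. Comparison with the one-dimensional system gives nonnegativity.

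The construction of $M_\phi$ makes sense for unnormalized families. By uniqueness in Theorem~\ref{thm:WM}, it respects tensor products and direct sums and is homogeneous of degree $1-w_\phi$. Hence $D^\pm$ are additive. On a weighted direct sum, $e^{D^+}$ and $e^{-D^-}$ are the weighted power means, of orders $p$ and $q$, of their values on the summands, while $J$ is the weighted arithmetic mean. Additivity of $J$ follows from $\Tr Z=0$. Finally, \eqref{eq:disc} for column vectors shows that $M_\phi$ is order preserving. Together with homogeneity this gives continuity.
\end{proof}

\subsection{Potentials}

We call $\rho'$ \emph{compatible} with $\rho$ if $\rho(y)=\rho(\tilde y)$ implies $\rho'(y)=\rho'(\tilde y)$ for $y,\tilde y\in Y$. For $k=1$ this says that the stabilizer of $\rho_1$ fixes $\rho_1'$. Until the end of Section~\ref{sec:algebraic}, $\rho$ and $\rho'$ are faithful systems on $\cH$ and $\cH'$, and $\rho'$ is compatible with $\rho$. We take both dimensions to be at least two, since otherwise $\rho'$ is constant and can be prepared from nothing.

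Let $\cK=\rho(Y)$. We apply Lemma~\ref{lem:orbits} in the Hermitian operators of trace one, with the maximally mixed state as origin, and let $f=(f_i)$ be the resulting polynomials. There is a polynomial map $S$ with
\[
S(\rho(x))=\rho'(x)\quad(x\in X),\qquad \Tr S\equiv1,\qquad S(B)>0\ \text{ for every state }B.
\]
To see this, extend $\rho(y)\mapsto\rho'(y)$ to a continuous equivariant map from states to full-rank states, and approximate it uniformly by equivariant polynomial maps. The errors on $\cK$ lie in the finite-dimensional space of equivariant maps on $\cK$. They can be removed by a linear choice of the extensions in Lemma~\ref{lem:orbits}.

Let $\PP=\PP(\cB(\cH))\times\PP(\cB(\cH'))$, with the product of the Fubini--Study metrics. For points $z=(a,c)$ and $\tilde z=(\tilde a,\tilde c)$, let $d$ be their distance and put
\[
A=a\tilde a^*,\qquad W=\tilde c^*c,\qquad \hat A=A/\Tr A,\qquad\hat W=W/\Tr W.
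\]
When only one point is involved, we take $\tilde z=z$. Write $f(z)=f(\hat A)$ and $f'(z)=\hat W-I/\dim\cH'$, and set
\begin{align*}
E_1&=\{f=0\},&\cZ_1&=\{(z,\tilde z):A\in\CC^\times\rho(X)\},\\
E_2&=\{f'=0\},&\cZ_2&=\{(z,\tilde z):W\in\CC^\times I\}.
\end{align*}
Let $E=E_1\cup E_2$ and $\cZ=\cZ_1\cup\cZ_2$. The map $a\mapsto aa^*$ is a submersion at invertible $a$. So $E_1$ and $E_2$ are transverse submanifolds, and $|f|$ and $|f'|$ are comparable to the distances from them. The function $f(\hat A)$ of two points is smooth near the diagonal and vanishes on $\cZ_1$, and likewise for $f'$. Hence
\begin{equation}\label{eq:near}
|f(z)|+|f(\tilde z)|\le Cd\ \text{ on }\cZ_1,\qquad |f'(z)|+|f'(\tilde z)|\le Cd\ \text{ on }\cZ_2.
\end{equation}

Fix $R>0$ and define, with values in $[-\infty,\infty)$,
\[
h(z,\tilde z)=\log|\Tr A|+R\cdot\begin{cases}\log|\Tr W\rho'(x)|&\text{if }A\in\CC^\times\rho(x),\\ \log|\mu|&\text{if }W=\mu I.\end{cases}
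\]
A real function of nonzero $a,c$ is \emph{$R$-homogeneous} if $\Psi(\lambda a,\mu c)=\Psi(a,c)+\log|\lambda|^2+R\log|\mu|^2$. Its Levi form then descends to $\PP$, and its \emph{gap}
\[
\Gamma_\Psi(z,\tilde z)=\tfrac12\bigl(\Psi(z)+\Psi(\tilde z)\bigr)-h(z,\tilde z)
\]
is a function on $\cZ$.

\begin{definition}
A continuous $R$-homogeneous function $\Psi$ is \emph{pinned} if $\Psi(z)=h(z,z)$ on $E$. It is \emph{strict} if, for some $\delta>0$, we have $\cL\Psi(v)\ge\delta|v|^2$ on $\PP$ and $\Gamma_\Psi\ge\delta d^2$ on $\cZ$. It is a \emph{potential of rate $R$} if it is pinned, psh and locally Lipschitz, depends only on $(aa^*,c^*c)$, and satisfies $\Gamma_\Psi\ge0$.
\end{definition}

A convex combination of potentials is a potential, and its rate is the same combination of the rates. It is strict if a strict potential occurs with positive weight.

\begin{proposition}\label{prop:duality}
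If $D(\rho)\ge RD(\rho')$ for all $D$ of the form $D^\pm$, then a potential of rate $R$ exists. Conversely, let $\Psi$ be $R$-homogeneous, pinned and psh. If $\Gamma_\Psi\ge0$ on the pairs with $A=\rho(x)$, then this inequality holds for all $D^+_{\phi,\psi,x}$. If $\Gamma_\Psi\ge0$ on $\cZ_2$, it holds for all $D^-_{\phi,\psi}$.
\end{proposition}
\begin{proof}
Define
\begin{gather*}
U_y=2\log\|a\|_y+2R\log\|c\rho'(y)^{1/2}\|_2,\qquad U_*=2\log\|a\|_2+2R\log\|c\|_\infty,\\
\Psi_\phi=2\log\|M_\phi^{-1/2}a\|_{2/w_\phi}+2R\log\|cM_\phi'^{1/2}\|_{2/(1-w_\phi)},
\end{gather*}
and let $U$ be the minimum of $U_y$ over $y\in Y\sqcup\{*\}$. By \eqref{eq:disc} and its analogue for $c$, the value $\Psi_\phi(z)$ is the minimum of $\int U_{\phi(\zeta)}(b(\zeta))$ over bounded holomorphic discs $b$ centred at $z$.

It follows that $\Psi_R=\inf_\phi\Psi_\phi$ is the disc envelope of $U$ in Theorem~\ref{thm:Poletsky}. Indeed, along any disc, a labelling with values in a fine finite net of $Y\sqcup\{*\}$ almost attains $U$. In the other direction, a bounded disc can be replaced by its dilations, by Fatou's lemma. So $\Psi_R$ is psh. It is finite and locally Lipschitz by the uniform bounds on $M_\phi$ and $M'_\phi$, and it depends only on $(aa^*,c^*c)$. Constant labellings give $\Psi_R(z)\le h(z,z)$ on $E$.

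We claim that
\begin{equation}\label{eq:holder}
\min\Bigl[\tfrac12\bigl(\Psi_\phi(z)+\Psi_\psi(\tilde z)\bigr)-h(z,\tilde z)\Bigr]=D(\rho)-RD(\rho'),
\end{equation}
with $D=D^+_{\phi,\psi,x}$ if the minimum is over $A=\rho(x)$, and $D=D^-_{\phi,\psi}$ if it is over $W=I$. Put
\[
\alpha=\|M_\phi^{-1/2}a\|_{2/w_\phi}\|M_\psi^{-1/2}\tilde a\|_{2/w_\psi},\qquad
\beta=\|cM_\phi'^{1/2}\|_{2/(1-w_\phi)}\|\tilde cM_\psi'^{1/2}\|_{2/(1-w_\psi)}.
\]
If $A=\rho(x)$, H\"older's inequality gives $\alpha\ge e^{D^+(\rho)}$ and $|\Tr W\rho'(x)|\le\beta e^{D^+(\rho')}$. If $W=I$, it gives $\beta\ge e^{-D^-(\rho')}$ and $|\Tr A|\le\alpha e^{-D^-(\rho)}$. In each case the two inequalities involve disjoint sets of variables, and singular value decompositions attain equality in both. This proves \eqref{eq:holder}. Under the hypothesis we get $\Gamma_{\Psi_R}\ge0$. In particular $\Psi_R$ is pinned, so it is a potential.

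For the converse, note that a psh function on the unit ball of the operator norm attains its maximum at a unitary. This follows from the maximum principle in the singular values. Hence a pinned psh function satisfies $\Psi\le U_y$ and $\Psi\le U_*$. The sub-mean value inequality gives $\Psi\le\Psi_\phi$ for all $\phi$, and \eqref{eq:holder} finishes the proof.
\end{proof}

The next two lemmas do not use faithfulness of $\rho$.

\begin{lemma}\label{lem:channel}
Let $H$ be a Hermitian polynomial of bidegree $(n,m)$ that satisfies the strong Cauchy--Schwarz condition. If $\frac1n\log H(z,z)$ is pinned for $R=m/n$, then $\rho^{\otimes ln}\maj\rho'^{\otimes lm}$ for all large $l$.
\end{lemma}
\begin{proof}
By Theorem~\ref{thm:CD} we may replace $H$ by a power and assume that it is a sum of squared moduli. Then $H(z,z)$ is the expectation of a positive operator in the vector $|a\rangle^{\otimes n}\otimes|c^{\mathsf T}\rangle^{\otimes m}$, where $|a\rangle$ is the vectorization of $a$. Average over $(a,c)\mapsto(au,u'c)$ with $u,u'$ unitary. This leaves the values on $E$ unchanged.

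The operator $\Pi=\int|u\rangle\langle u|^{\otimes n}\,\mathrm du$ commutes with $a^{\otimes n}\otimes I$ for unitary $a$, hence for all $a$. Therefore
\[
\int|au\rangle\langle au|^{\otimes n}\,\mathrm du=\Pi^{1/2}(A^{\otimes n}\otimes I)\Pi^{1/2},
\]
which is the identity behind the random purification channel \cite{TWZ,GML}. The same holds for $c^{\mathsf T}$. So the averaged polynomial is $\Tr\Xi\,(A^{\otimes n}\otimes(W^{\mathsf T})^{\otimes m})$ for some $\Xi\ge0$. We may take $\Xi$ invariant under permutations of the inputs and of the outputs. By Choi's theorem the polynomial equals $\Tr W^{\otimes m}T(A^{\otimes n})$ with $T$ completely positive.

The values on $E_2$ give $\Tr T(A^{\otimes n})=(\Tr A)^n$. Those on $E_1$ give $\Tr W^{\otimes m}T(\rho(y)^{\otimes n})=(\Tr W\rho'(y))^m$. Tensor powers of positive operators span the permutation-invariant operators. Hence $T^*(I)=I$ and $T(\rho(y)^{\otimes n})=\rho'(y)^{\otimes m}$.
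\end{proof}

\begin{lemma}\label{lem:lowrate}
For all large $N$, the Hermitian polynomial $H_0=(\Tr A)^N\Tr WS(\hat A)$ satisfies the strong Cauchy--Schwarz condition. Hence $\frac1N\log H_0(z,z)$ is a strict potential of rate $1/N$, and $R^*(\rho\to\rho')>0$.
\end{lemma}
\begin{proof}
For $N\ge\deg S$ this is a polynomial, and it is positive on the diagonal. The function $\log\Tr WS(\hat A)$ is smooth, and its Levi form is positive definite in the directions of the second factor of $\PP$. By compactness, adding $N\log\Tr A$ makes it strictly psh for large $N$. Put
\[
\Delta_N=\tfrac12\log\bigl(H_0(z,z)H_0(\tilde z,\tilde z)\bigr)-\log|H_0(z,\tilde z)|.
\]
Taylor expansion gives $\Delta_N\ge\delta d^2$ for $d\le r$, with some $r,\delta>0$. On the compact set $d\ge r$ the function $\Delta_N$ is lower semicontinuous. It is positive at the points of this set with $[a]=[\tilde a]$, by Cauchy--Schwarz for the inner product $\Tr\tilde c^*cS(\hat A)$. Increasing $N$ by one adds $\log(\|a\|_2\|\tilde a\|_2/|\Tr A|)$, which is nonnegative and vanishes only when $[a]=[\tilde a]$. So $\Delta_N>0$ off the diagonal for large $N$. The last claim follows from Lemma~\ref{lem:channel}.
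\end{proof}

Near the diagonal, the gap of a smooth function is controlled by its Levi form. A real analytic function $\Theta$ has a polarization $\Theta(z,\tilde z)$ near the diagonal, holomorphic in $z$ and antiholomorphic in $\tilde z$. With $v=\exp_z^{-1}\tilde z$, Taylor's formula gives the expansion of Calabi's diastasis \cite{Calabi}:
\begin{equation}\label{eq:calabi}
\tfrac12\bigl(\Theta(z)+\Theta(\tilde z)\bigr)-\re\Theta(z,\tilde z)=\tfrac12\cL\Theta(v)+O(d^3).
\end{equation}

\begin{lemma}\label{lem:gap}
Let $\Phi$ be smooth, $R$-homogeneous and pinned on a neighbourhood of $E$. Then
\begin{equation}\label{eq:hadamard}
\Phi=\log\Tr A+R\log\Tr WS(\hat A)+\sum_{i,j}b_{ij}f_if'_j
\end{equation}
with smooth real $b_{ij}$, where the $f'_j$ are real coordinates of $f'$. For pairs in $\cZ$ with small $d$ we have $\Gamma_\Phi=\frac12\cL\Phi(v)+O(d^3)$, uniformly for $b_{ij}$ bounded in $C^3$.
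\end{lemma}
\begin{proof}
The first two terms of \eqref{eq:hadamard} form a pinned function, so the remainder vanishes on $E$. Hadamard's lemma, used twice near $E_1\cap E_2$, and a partition of unity give the $b_{ij}$. If they are real analytic, then the polarization of $f_if'_j$ vanishes on $\cZ$. Thus $\re\Phi(z,\tilde z)=h(z,\tilde z)$ there, and \eqref{eq:calabi} applies. In general, replace $b_{ij}$ by its second-order Taylor polynomial at $z$. This keeps the $2$-jet of $\Phi$ at $z$ and changes $\Phi(\tilde z)$ by $O(d^3)$.
\end{proof}

\subsection{Smoothing}

A uniform approximation of a potential need not be pinned, and it need not have a nonnegative gap near the diagonal. We have to preserve both properties.

We first observe that a potential is \emph{semiconvex} as a function of $(A,W)$ where both are invertible: in any smooth chart it becomes locally convex after adding a quadratic function. Indeed, for Hermitian $B,B'$ the function $\lambda\mapsto\Psi(ae^{\lambda B},e^{\lambda B'}c)$ is subharmonic and depends only on $\re\lambda$, so it is convex in $\re\lambda$. These curves realize every velocity in $(A,W)$, and they differ from straight lines by second-order terms. Since $\Psi$ is Lipschitz, its second differences with step $v$ are at least $-C|v|^2$. Taking $B'=0$ gives semiconvexity in invertible $A$, uniformly over all $c$. The same holds with the roles exchanged.

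\begin{proposition}\label{prop:smoothing}
Suppose that a strict potential $\Psi$ of rate $R$ exists. Suppose also that $J_{t,\xi,j}(\rho)\ge R_1J_{t,\xi,j}(\rho')$ for some $R_1>R$ and all $t,\xi,j$. Then a smooth strict potential of rate $R$ exists.
\end{proposition}
\begin{proof}
The strictness constant $\delta$ may decrease from one step to the next.

\emph{Step 1: a smooth model at $E_1\cap E_2$.} Choose a representative $\rho_j$ of each orbit in $\cK$. Lemma~\ref{lem:couple} gives a linear map $L$ with $L[\mathrm d\pi(\xi),\rho_j]=[\mathrm d\pi'(\xi),\rho'_j]$ for all $\xi$ and
\begin{equation}\label{eq:contraction}
R_1\|L(Z)\rho_j'^{-1/2}\|_2^2\le\|Z\rho_j^{-1/2}\|_2^2,\qquad R_1\|\rho_j'^{-1/2}L(Z)\|_2^2\le\|\rho_j^{-1/2}Z\|_2^2.
\end{equation}
We modify $L$ in three ways that keep these properties. First average it with $Z\mapsto L(Z^*)^*$. Then compose it with $Z'\mapsto Z'-\rho_j'\Tr Z'$, which is an orthogonal projection for both norms. Finally average over the stabilizer of $\rho_j$. Transport by $G$ now gives a smooth family $(L_B)_{B\in\cK}$ of Hermiticity-preserving maps with traceless values.

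Near $\cK$ put $\Sigma(\hat A)=S(B)+L_B(\hat A-B)$, where $B$ is the point of $\cK$ nearest to $\hat A$. Join this to $S$ by a cutoff, so that $\Sigma$ maps all states smoothly to full-rank states. Its derivative at $B\in\cK$ is $L_B$. The function
\[
\Phi=\log\Tr A+R\log\Tr W\Sigma(\hat A)
\]
is smooth and pinned.

We compute its Levi form at a point of $E_1\cap E_2$. By symmetry we may take $aa^*=\rho_j$ and $c=I$. Represent a tangent vector by $(\dot a,\dot c)$ with $\Tr\dot aa^*=\Tr\dot c\rho'_j=0$, and let $Z=\dot aa^*$. Expanding $\Tr W\Sigma=1+\Tr(W-I)\Sigma$ gives
\[
\cL\Phi(\dot a,\dot c)=\|Z\rho_j^{-1/2}\|_2^2+R\|\dot c\rho_j'^{1/2}\|_2^2+2R\re\Tr\dot c^*L(Z).
\]
This is positive definite by \eqref{eq:contraction} and $R<R_1$. By Lemma~\ref{lem:gap}, $\Phi$ satisfies both strictness inequalities in a neighbourhood of $E_1\cap E_2$.

\emph{Step 2: making the potential equal to $\Phi$ near $E_1\cap E_2$.} Let $\Delta=\Psi-\Phi$ and $r=(|f|^2+|f'|^2)^{1/2}$. We claim that for small $r$
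\begin{equation}\label{eq:corner}
|\Delta|\le C|f||f'|,\qquad|\nabla\Delta|\le Cr\quad\text{almost everywhere}.
\end{equation}
Use local coordinates $(t,s,s')$ for $(\hat A,\hat W)$ in which $E_1=\{s=0\}$ and $E_2=\{s'=0\}$, and fix $t$. The function $\Delta+C(|s|^2+|s'|^2)$ is convex, and $\Delta$ vanishes on both axes. The point $(s,s')$ is a convex combination of two points on the axes of norm $|s|+|s'|$. This gives $\Delta\le2C|s||s'|$. Convexity also gives $\Delta(s,s')+\Delta(-s,s')\ge-2C|s|^2$, and the analogous inequality in $s'$. Using the one for the shorter of $s,s'$, we get $\Delta\ge-4C|s||s'|$. Finally, a semiconvex function that is $O(r^2)$ on a ball of radius $r$ has gradient $O(r)$ at its centre. This proves \eqref{eq:corner}.

Take a smooth $\chi_0:\mathbb R\to[0,1]$ that is $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Put $\chi=\chi_0(-\epsilon\log r)$ and $\Psi_1=\Psi-\chi\Delta$. Since $|\nabla\chi|\le C\epsilon/r$ and $|\nabla^2\chi|\le C\epsilon/r^2$, we get from \eqref{eq:corner}
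\[
\cL\Psi_1=(1-\chi)\cL\Psi+\chi\cL\Phi+O(\epsilon).
\]
Away from the diagonal the gap stays bounded below, because $\chi\Delta\to0$ uniformly as $\epsilon\to0$. It remains to consider pairs in $\cZ$ inside the neighbourhood of Step~1. Say $r(\tilde z)\le r(z)$. Then
\[
\Gamma_{\Psi_1}=(1-\chi(z))\Gamma_\Psi+\chi(z)\Gamma_\Phi+\tfrac12\bigl(\chi(z)-\chi(\tilde z)\bigr)\Delta(\tilde z).
\]
Here $|\chi(z)-\chi(\tilde z)|\le C\epsilon d/r(\tilde z)$, while $|\Delta(\tilde z)|\le Cd\,r(\tilde z)$ by \eqref{eq:near} and \eqref{eq:corner}. So the last term is $O(\epsilon d^2)$. For small $\epsilon$ we obtain a strict potential $\Psi_1=\Phi+u$. The function $u$ vanishes on $E$ and on $\{|f|<2r_1,\,|f'|<2r_1\}$ for some $r_1>0$.

\emph{Step 3: smoothing along $E$.} Let $\Omega_1=\{|f|<r_1\}$, $\Omega_2=\{|f'|<r_1\}$ and $\Omega=\Omega_1\cup\Omega_2$. Let $G_1$ be the product of $G$ with the unitary group of the Hilbert space $\cB(\cH')$. An element $(g,\mathsf u)$ acts by $(a,c)\mapsto(\pi(g)a,\mathsf u(c))$. Let $G_2$ be the unitary group of the Hilbert space $\cB(\cH)$, acting on $a$. The group $G_i$ acts on $\PP$ by holomorphic isometries and preserves $E_i$ and $\cZ_i$. On $\Omega_i$ put
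\[
\bar u(z)=\int_{G_i}u(\gamma z)\,\mathrm d\mu_i(\gamma),
\]
where $\mu_i$ is a smooth probability density supported close to the identity. Both definitions give zero on $\Omega_1\cap\Omega_2$, and $\bar u=0$ on $E$. As the supports shrink, $\bar u\to u$ uniformly.

On $\Omega_i$ the function $\Phi+\bar u$ is the average of $\Psi_1\circ\gamma+(\Phi-\Phi\circ\gamma)$. So its Levi form is at least $(\delta-o(1))|v|^2$. By \eqref{eq:near}, pairs in $\cZ_i$ with small $d$ lie in $\Omega_i$. For these, Lemma~\ref{lem:gap} gives
\[
\Gamma_{\Phi+\bar u}=\int\bigl[\Gamma_{\Psi_1}(\gamma z,\gamma\tilde z)+\Gamma_\Phi(z,\tilde z)-\Gamma_\Phi(\gamma z,\gamma\tilde z)\bigr]\mathrm d\mu_i\ge(\delta-o(1)-Cd)\,d^2.
\]
Fix $r_0$ such that this is at least $\delta d^2/2$ for $d\le r_0$ and all sufficiently small supports.

Choose a smooth $\beta:\PP\to[-1,1]$ that is $-1$ near $E$ and $1$ near the complement of $\Omega$. Take $\epsilon>0$ small, and then shrink the supports until $|\bar u-u|<\epsilon$. Put
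\[
\Psi_2=\max\{\Phi+\bar u,\ \Psi_1+\epsilon\beta\}\ \text{ on }\Omega,\qquad\Psi_2=\Psi_1+\epsilon\beta\ \text{ elsewhere}.
\]
This function is continuous and strictly psh, and it equals $\Phi+\bar u$ near $E$. Its gap is at least that of $\Phi+\bar u$ for $d\le r_0$, and at least $\delta d^2-\epsilon$ everywhere. So $\Psi_2$ is pinned and strict.

\emph{Step 4: a smooth model near $E$.} We work near $E_1$. The construction near $E_2$ is the same, with the factors exchanged and $\cK$ replaced by the maximally mixed state.

Regard $u$ as a function of $(\hat A,[c])$. It is Lipschitz and uniformly semiconvex in $\hat A$ near $\cK$. Let $\sigma(B,c)$ be its subgradient of least norm at $B\in\cK$. This is a bounded Borel field, and
\[
u(\hat A,c)\ge\Tr\sigma(B,c)(\hat A-B)-C\|\hat A-B\|_2^2.
\]
Averaging with $\mu_1$ gives the same inequality for $\bar u$ with a field $\bar\sigma$. This field is smooth, because $\mu_1$ is smooth and $G_1$ is transitive on the product of each orbit in $\cK$ with $\PP(\cB(\cH'))$. Let $\ell=\Tr\bar\sigma(B,c)(\hat A-B)$, where $B$ is the point of $\cK$ nearest to $\hat A$. Then $\ell$ is smooth near $E_1$ and vanishes on $E_1$ and in $\Omega_2$. It satisfies
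\begin{equation}\label{eq:sandwich}
-C|f|^2\le\bar u-\ell\le C|f|.
\end{equation}

We claim that $\cL(\Phi+\ell)(v)\ge\delta|v|^2$ at points of $E_1$ whenever $\partial f(v)=0$. Take a holomorphic chart centred at such a point. Let $f^0$ be a subfamily of $f$ that defines $E_1$ locally and has independent differentials. The complex linear map $\partial f^0$ is onto, since $\dot aa^*$ ranges over all matrices. We can therefore choose $v_2,v_3$ such that the curve
\[
b(\lambda)=\lambda v+\lambda^2v_2+s^2v_3
\]
satisfies $f^0(b(\lambda))=O(s^3)$ on $|\lambda|=s$. Indeed, there are no linear terms, $v_2$ cancels the terms in $\lambda^2$ and $\bar\lambda^2$, and $v_3$ cancels the term in $|\lambda|^2$. By \eqref{eq:sandwich}, $\bar u-\ell$ is $O(s^3)$ on this circle and at least $-O(s^4)$ at $b(0)$. The mean of $\Phi+\bar u$ over the circle exceeds its value at $b(0)$ by at least $\delta s^2|v|^2-O(s^3)$. So the same is true of $\Phi+\ell$. Letting $s\to0$ proves the claim.

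Let $\theta(c)\in[0,1]$ be smooth, equal to $0$ for $|f'|\le r_1/3$ and to $1$ for $|f'|\ge r_1/2$. Put
\[
\Phi_1=\Phi+\ell+C_1\theta|f|^2.
\]
On $E_1$ the last term has Levi form $2C_1\theta|\partial f(v)|^2$. By the claim and compactness, $\cL\Phi_1$ is positive definite on $E_1\cap\{|f'|\ge r_1/2\}$ for large $C_1$. It is also positive definite on the rest of $E_1$, where $\Phi+\ell=\Psi_1$ locally. Near $E_1\cap E_2$ we have $\Phi_1=\Phi$. So the constructions for $E_1$ and $E_2$ combine to a smooth, pinned, strictly psh function $\Phi_1$ near $E$.

\emph{Step 5: gluing.} The function $|f||f'|$ is the maximum of $(e\cdot f)(e'\cdot f')$ over real unit vectors $e,e'$. Its Levi form is therefore bounded below. For small $\epsilon>0$, the function $\Psi_3=\Psi_2+\epsilon|f||f'|$ is pinned and strict.

Near $E_1$ we have $\Phi_1-\Psi_2\le C|f|^2$ by \eqref{eq:sandwich}, and $\Phi_1=\Psi_2$ where $|f'|\le r_1/3$. The corresponding statements hold near $E_2$. Hence $E$ has a small neighbourhood $\Omega'$ such that $\Phi_1$ is strictly psh on $\overline{\Omega'}$ and $\Phi_1<\Psi_3$ on $\overline{\Omega'}\setminus E$. By \eqref{eq:near} and Lemma~\ref{lem:gap}, there is an $r_2>0$ such that the pairs in $\cZ$ with $d\le r_2$ lie in $\Omega'$ and satisfy $\Gamma_{\Phi_1}\ge\delta d^2$.

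Theorem~\ref{thm:geometry}(i) gives a smooth, strictly psh, $R$-homogeneous $\Psi_4$ with $|\Psi_4-\Psi_3|\le\eta$. (Richberg's theorem concerns the local weights only, so it applies for every real $R$.) Put
\[
\Psi_5={\max}_\eta(\Phi_1,\Psi_4-4\eta)\ \text{ on }\Omega',\qquad\Psi_5=\Psi_4-4\eta\ \text{ elsewhere}.
\]
For small $\eta$ the two definitions agree near $\partial\Omega'$, and $\Psi_5=\Phi_1$ near $E$. So $\Psi_5$ is smooth, pinned and strictly psh. Its gap is at least $\Gamma_{\Phi_1}$ for $d\le r_2$, and at least $\Gamma_{\Psi_3}-5\eta$ everywhere. Thus it is strict for small $\eta$.

Finally, average $\Psi_5$ over right multiplication of $a$ and left multiplication of $c$ by unitaries. These maps preserve $E$, $\cZ$, $h$ and $d$, so the average is a smooth strict potential.
\end{proof}

\subsection{From smooth potentials to channels}\label{sec:algebraic}

Let $V$ and $V'$ be the spaces of functions on $X$ spanned by the matrix entries of $\rho$ and $\rho'$. Both contain the constants. A product of such spaces means the span of the products. Thus $V'^m\subseteq V^n$ says that some linear map, not necessarily positive, takes $\rho^{\otimes n}$ to $\rho'^{\otimes m}$.

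\begin{proposition}\label{prop:algebraic}
If $V'^m\subseteq V^n$ and a smooth strict potential $\Psi$ of rate $m/n$ exists, then $\rho^{\otimes ln}\maj\rho'^{\otimes lm}$ for some $l\ge1$.
\end{proposition}
\begin{proof}
Write $\Psi$ in the form \eqref{eq:hadamard}, and approximate the $b_{ij}$ in $C^3$ by real analytic functions on $\PP$. By Lemma~\ref{lem:gap} we may thus assume that $\Psi$ is real analytic, pinned and strict.

On $\PP\times\overline\PP$ let $\mathcal N$ be the line bundle whose sections are the polynomials of bidegree $(n,m)$ both in $z$ and in the conjugate of $\tilde z$. Give it the metric
\[
\|\cdot\|=|\cdot|\,e^{-n(\Psi(z)+\Psi(\tilde z))/2},
\]
whose weights are strictly psh. Choose a linear map $L$ with $L(\rho^{\otimes n})=\rho'^{\otimes m}$. We make it trace preserving by adding $(\Tr B-\Tr L(B))$ times a fixed state to $L(B)$. The section $Q=\Tr W^{\otimes m}L(A^{\otimes n})$ has $\log|Q|=nh$ on $\cZ$. So $\|Q\|\le e^{-\delta d^2}$ on the closure $\overline\cZ$. This closure is algebraic, since $\cZ$ is constructible.

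Near the diagonal, the polarization of $\Psi$ defines a holomorphic section $s=e^{n\Psi(z,\tilde z)}$. It has norm $1$ on the diagonal, and $\|s\|\le e^{-\delta d^2}$ by \eqref{eq:calabi}, after decreasing $\delta$. By \eqref{eq:hadamard} it agrees with $Q$ on $\overline\cZ$.

Let $\chi$ be a symmetric cutoff, supported where these facts hold and equal to $1$ near the diagonal. Then $\bar\partial(\chi s^l)$ is exponentially small in $l$. Theorem~\ref{thm:geometry}(ii) gives a holomorphic section of $\mathcal N^l$ that is exponentially close to $\chi s^l$. On $\overline\cZ$ it is exponentially close to $Q^l$. Extend the difference by Theorem~\ref{thm:geometry}(iii) and subtract it. For some $\kappa>0$ and all large $l$ we obtain a polynomial $H$ with
\[
H=Q^l\ \text{ on }\overline\cZ,\qquad\sup\|H-\chi s^l\|\le e^{-\kappa l}.
\]
Replace $H$ by its Hermitian part. This keeps the estimate and the values $H(z,z)$ for $z\in E$.

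It remains to check the strong Cauchy--Schwarz condition. Fix $r>0$ such that $\chi=1$ and $\|s\|\ge e^{-\kappa/2}$ for $d\le2r$. In that region $H=s^le^\theta$, where $\theta$ is holomorphic and $O(e^{-\kappa l/2})$. By Cauchy's estimates its derivatives obey the same bound for $d\le r$. So $\log H(z,z)=ln\Psi(z)+\theta(z,z)$ is strictly psh. For $d\le r$ we get from \eqref{eq:calabi}
\[
\tfrac12\log\bigl(H(z,z)H(\tilde z,\tilde z)\bigr)-\log|H(z,\tilde z)|\ge(l\delta-o(1))\,d^2.
\]
For $d\ge r$ we have $\|H\|\to0$ uniformly, while $\|H\|\to1$ on the diagonal. So the condition holds for large $l$, and Lemma~\ref{lem:channel} applies.
\end{proof}

The monotones at complex points control the linear condition in this proposition.

\begin{lemma}\label{lem:integral}
If $\|\rho'(x)\|_1\le\|\rho(x)\|_1$ for all $x\in X$, then there is an $n_0$ such that $(V+V')^{n_0+l}=V^l(V+V')^{n_0}$ for all $l\ge0$.
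\end{lemma}
\begin{proof}
The points $[\rho(x)\oplus\rho'(x)]$ form a constructible subset of a projective space. Its Zariski closure is thus its Euclidean closure. By the hypothesis, the closure contains no point whose first component is zero. By the projective Nullstellensatz, every form of some degree $n_0+1$ agrees on the closure with a form in the ideal generated by the entries of the first component. This is the case $l=1$, and the rest follows by induction.
\end{proof}

\subsection{Rates and catalysis}

\begin{theorem}\label{thm:rate}
Let $G$ be a compact Lie group and let $\rho,\rho'$ be faithful systems. Then
\[
R^*(\rho\to\rho')=\inf_{D\in\cD,\ D(\rho')>0}\frac{D(\rho)}{D(\rho')},
\]
where the infimum of the empty set is $\infty$.
\end{theorem}
\begin{proof}
Proposition~\ref{prop:monotones} gives the inequality $\le$. For the converse, let $0<R<R_1=m_1/n_1$ be rational, with $D(\rho)\ge R_1D(\rho')$ for all $D\in\cD$. The max-divergence of two states vanishes only when they are equal, so $\rho'$ is compatible with $\rho$.

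Proposition~\ref{prop:duality} gives a potential of rate $R_1$. Lemma~\ref{lem:lowrate} gives a strict potential of rate below $R$. A convex combination of the two is a strict potential of rate $R$. By Proposition~\ref{prop:smoothing} there is a smooth one.

Apply Lemma~\ref{lem:integral} to $\rho^{\otimes n_1}$ and $\rho'^{\otimes m_1}$, and use $V'\subseteq V^{\deg S}$. We get $V'^{m_1l}\subseteq V^{n_1l+C}$ for all $l$, with $C$ independent of $l$. Since $R<R_1$, it follows that $V'^m\subseteq V^n$ for sufficiently large $m,n$ with $m/n=R$. Proposition~\ref{prop:algebraic} gives $R^*(\rho\to\rho')\ge R$.
\end{proof}

For catalysis we need conversions at rate exactly one, so we cannot gain strictness by lowering the rate. We gain it by adding noise to the target. Fix a full-rank invariant state $\omega$ on $\cH'$ and put $\rho'_\epsilon=(1-\epsilon)\rho'+\epsilon\omega$.

\begin{proposition}\label{prop:rateone}
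Let $\rho,\rho'$ be faithful, with $V'\subseteq V$ and $D(\rho)\ge D(\rho')$ for all $D\in\cD$. For every $\epsilon\in(0,1)$ there is an $l\ge1$ with $\rho^{\otimes l}\maj(\rho'_\epsilon)^{\otimes l}$.
\end{proposition}
\begin{proof}
As in the preceding proof, the pair $(\rho,\rho')$ has a potential $\Psi^{(1)}$ of rate $1$ and a strict potential $\Psi^{(1/2)}$ of rate $1/2$. For $t\in[0,1]$ put
\[
\Theta_t=t^2\Psi^{(1)}+2t(1-t)\Psi^{(1/2)}+(1-t)^2\log\Tr A+t\log\frac{1-\epsilon}t+(1-t)\log\frac{\epsilon\Tr W\omega}{1-t}.
\]
These functions are $1$-homogeneous and psh. We show that $\Psi=\max_t\Theta_t$ is a strict potential of rate $1$ for $(\rho,\rho'_\epsilon)$.

We have $\partial_t\Theta_t=\log\frac{1-t}t+O(1)$ uniformly on $\PP$. So there is a $t_0>0$ with $\Psi\ge\Theta_t+t_0$ for all $t\notin[t_0,1-t_0]$. In particular the maximum is attained in $[t_0,1-t_0]$, and $\Psi$ is strictly psh.

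For a pair in $\cZ$ let $\alpha$ be $|\Tr W\rho'(x)|$ or $|\mu|$, as in the definition of $h$, and let $\beta=|\Tr W\omega|$. The gap inequalities and Cauchy--Schwarz give
\[
\tfrac12\bigl(\Theta_t(z)+\Theta_t(\tilde z)\bigr)\ge\log|\Tr A|+t\log\frac{(1-\epsilon)\alpha}t+(1-t)\log\frac{\epsilon\beta}{1-t}+2t(1-t)\delta d^2,
\]
with equality for $z=\tilde z\in E$. The maximum over $t$ of the two middle terms is $\log((1-\epsilon)\alpha+\epsilon\beta)$. Hence $\Psi$ is pinned for $(\rho,\rho'_\epsilon)$. For a general pair take the maximizing $t$ and use the triangle inequality. The gap of $\Psi$ is at least $2t_0(1-t_0)\delta d^2$ if $t\in[t_0,1-t_0]$, and at least $t_0$ otherwise. So $\Psi$ is strict.

Finally, $J(\rho'_\epsilon)\le J((1-\epsilon)\rho'\oplus\epsilon\omega)\le(1-\epsilon)J(\rho)$ for every Fisher information $J\in\cD$. Propositions~\ref{prop:smoothing} and~\ref{prop:algebraic} now apply.
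\end{proof}

\begin{theorem}\label{thm:catalysis}
Let $G$ be a compact Lie group and let $\rho,\rho'$ be faithful systems. The following are equivalent:
\begin{enumerate}
\item $D(\rho)\ge D(\rho')$ for all $D\in\cD$;
\item $\rho^{\otimes(n+o(n))}\maj\rho'^{\otimes n}$ as $n\to\infty$;
\item $\rho\cmaj\rho'_\epsilon$ for every $\epsilon\in(0,1)$;
\item $\rho'$ is a limit of faithful systems $\rho''$, on the same representation, with $\rho\cmaj\rho''$.
\end{enumerate}
\end{theorem}
\begin{proof}
Statement (ii) says that $R^*(\rho\to\rho')\ge1$, so it is equivalent to (i) by Theorem~\ref{thm:rate}. Clearly (iii) implies (iv), and (iv) implies (i) by Proposition~\ref{prop:monotones}. Assume (i).

We use the construction of \cite{DFLY}. If $\sigma^{\otimes n}\otimes\tau\maj\nu^{\otimes n}\otimes\tau$ for faithful systems, then $\sigma\cmaj\nu$, with catalyst
\begin{equation}\label{eq:catalyst}
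\tau\otimes\bigoplus_{l=0}^{n-1}\frac1n\,\sigma^{\otimes l}\otimes\nu^{\otimes(n-1-l)}.
\end{equation}
Indeed, after tensoring with $\sigma$ or with $\nu$, all summands but one agree up to reordering.

We first show that $\rho\cmaj\nu$, where $\nu=\eta\rho'+(1-\eta)\omega$ and $\eta>0$ is small. Take $n_0$ from Lemma~\ref{lem:integral} and put $\tau=(\frac12\rho\oplus\frac12\rho')^{\otimes n_0}$. This system is a proper mixture of the maximally mixed state and a faithful system compatible with $\rho$. By Lemma~\ref{lem:lowrate}, it is therefore the image of some $\rho^{\otimes n}$ under a channel with positive definite Choi matrix. By also discarding $\tau$ and preparing $\omega^{\otimes n}$, we obtain a channel $T_0$ with positive definite Choi matrix and
\[
T_0(\rho^{\otimes n}\otimes\tau)=\omega^{\otimes n}\otimes\tau.
\]
The function $(\nu^{\otimes n}-\omega^{\otimes n})\otimes\tau$ is traceless and Hermitian on $Y$, and it tends to zero with $\eta$. Its entries lie in $(V+V')^{n+n_0}=V^n(V+V')^{n_0}$, which is the span of the entries of $\rho^{\otimes n}\otimes\tau$. So it equals $L_\eta(\rho^{\otimes n}\otimes\tau)$ for Hermiticity-preserving maps $L_\eta\to0$ with traceless values. For small $\eta$ the map $T_0+L_\eta$ is a channel, and \eqref{eq:catalyst} gives $\rho\cmaj\nu$.

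It follows that $\rho\maj(1-\epsilon)\rho\oplus\epsilon\rho\cmaj\sigma$, where $\sigma=(1-\epsilon)\rho\oplus\epsilon\nu$. The entries of $\sigma$ span $V+V'$. By Proposition~\ref{prop:monotones},
\[
D(\sigma)\ge D\bigl((1-\epsilon)\rho'\oplus\epsilon\nu\bigr)\ge D(\rho'_\epsilon)\qquad(D\in\cD).
\]
Proposition~\ref{prop:rateone} and \eqref{eq:catalyst} give $\sigma\cmaj(\rho'_\epsilon)_\epsilon=\rho'_{2\epsilon-\epsilon^2}$. Since $\cmaj$ is transitive and $\epsilon$ is arbitrary, (iii) follows.
\end{proof}

These theorems leave some questions open. We do not know the rate for targets that are not faithful, or whether the Fisher informations can be dropped from $\cD$. Nor do we give an algorithm for evaluating the infimum in \eqref{eq:rate}.

\section{Applications}\label{sec:applications}

\subsection{Inputs of arbitrary rank}

Reference frames are often modelled by pure states. The next result gives the exact cost of preparing a full-rank state from any reference frame.

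\begin{theorem}\label{thm:singular}
Let $\rho$ be any system and let $\rho'$ be faithful. Then $R^*(\rho\to\rho')>0$ iff $\rho'$ is compatible with $\rho$. Moreover, with $\rho_\epsilon=(1-\epsilon)\rho+\epsilon I/\dim\cH$,
\[
R^*(\rho\to\rho')=\lim_{\epsilon\downarrow0}\ \inf_{D\in\cD,\ D(\rho')>0}\frac{D(\rho_\epsilon)}{D(\rho')}.
\]
\end{theorem}
\begin{proof}
Compatibility is clearly necessary for a positive rate, and it is sufficient by Lemma~\ref{lem:lowrate}. By Theorem~\ref{thm:rate} the infimum equals $R^*(\rho_\epsilon\to\rho')$. This is nondecreasing as $\epsilon\downarrow0$ and is at most $R^*(\rho\to\rho')$.

For the converse, let a channel $T$ map $\rho^{\otimes n}$ to $\rho'^{\otimes m}$, with $m\ge1$. Take $H_0$ from Lemma~\ref{lem:lowrate} and put
\[
H=\bigl(\Tr W^{\otimes m}T(A^{\otimes n})\bigr)^lH_0 .
\]
Its bidegree is $(n_1,m_1)=(ln+N,lm+1)$. The first factor is a positive semidefinite kernel. Hence $\log H(z,z)$ is strictly psh where it is finite, and
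\begin{equation}\label{eq:weakCS}
|H(z,\tilde z)|\le e^{-\delta d^2}\bigl(H(z,z)H(\tilde z,\tilde z)\bigr)^{1/2}.
\end{equation}
Let $\Lambda_\epsilon$ be the depolarizing channel taking $\rho$ to $\rho_\epsilon$. Obtain $H_\epsilon$ from $H$ by substituting $\Lambda_\epsilon^{-1}(A)$ for $A$. For the pair $(\rho_\epsilon,\rho')$ and the rate $m_1/n_1$ we have $\log|H_\epsilon|=n_1h$ on $\cZ$, and $V'^{m_1}\subseteq V^{n_1}$.

Normalize $\|a\|_2=\|c\|_2=1$. Since $\rho'$ is faithful, $H_\epsilon(z,z)\ge\kappa$ on $E$ for some $\kappa>0$ independent of $\epsilon$. Define
\[
n_1\Psi={\max}_1\bigl(\log H_\epsilon(z,z),\ \log(e^{-3}\kappa\|a\|_2^{2n_1}\|c\|_2^{2m_1})\bigr),
\]
where the first entry is $-\infty$ if $H_\epsilon(z,z)\le0$. This function is smooth and pinned. As $\epsilon\to0$, we have $\log H_\epsilon\to\log H$ smoothly on $\{H(z,z)\ge e^{-6}\kappa\}$, and outside that set only the second entry matters. So $\Psi$ is strictly psh for small $\epsilon$.

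To bound the gap, fix a small $r$. For $d\le r$ and $H(z,z)\ge e^{-6}\kappa$ use \eqref{eq:calabi}, which holds uniformly for small $\epsilon$. For the other pairs with $d\le r$ we have $|H_\epsilon(z,\tilde z)|\le e^{-5}\kappa$, so the gap is at least $2/n_1$. For $d\ge r$ use \eqref{eq:weakCS} and uniform convergence. Thus $\Psi$ is strict, and Proposition~\ref{prop:algebraic} gives $R^*(\rho_\epsilon\to\rho')\ge m_1/n_1$ for small $\epsilon$. Now let $l\to\infty$.
\end{proof}

In particular, a very noisy reference frame yields exact copies of an almost pure one at a positive rate, provided the target has full rank and no symmetry has to be broken. For pure coherent targets and full-rank inputs the rate is zero even when a vanishing error is allowed \cite{Marvian}.

\subsection{Additive measures of asymmetry}

\begin{corollary}
Every real function on faithful systems that is additive under tensor products and monotone under $\maj$ is a pointwise limit of a net of finite nonnegative combinations of members of $\cD$.
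\end{corollary}
\begin{proof}
Suppose that such a function $F$ is not a limit of this kind. By separation there are faithful systems $\rho^{(1)},\dots,\rho^{(s)}$ and real numbers $\lambda_i$ such that $\sum\lambda_iD(\rho^{(i)})\ge0$ for all $D\in\cD$, while $\sum\lambda_iF(\rho^{(i)})<0$. Since every $D$ is nonnegative, we may increase the $\lambda_i$ slightly and rescale them to be integers. Let $\rho$ be the tensor product of $\lambda_i$ copies of $\rho^{(i)}$ over the positive $\lambda_i$. Define $\rho'$ in the same way from the negative ones. Theorem~\ref{thm:rate} gives $R^*(\rho\to\rho')\ge1$. Hence $F(\rho)\ge F(\rho')$, a contradiction.
\end{proof}

\subsection{Thermal processes and second laws in imaginary time}

Let $\mathsf H,\mathsf H'$ be Hamiltonians with Gibbs states $\gamma,\gamma'$ at a finite positive temperature. A thermal process is a Gibbs-preserving channel that commutes with time translations \cite{GJBDM}. Let $G$ be the closure of $\{(e^{-it\mathsf H},e^{-it\mathsf H'}):t\in\mathbb R\}$. Consider the systems $\rho=(\rho_1,\gamma)$ and $\rho'=(\rho'_1,\gamma')$, with $\rho_1$ and $\rho'_1$ of full rank. The family $\cD$ completes the list of second laws for thermal processes that was begun in \cite{BV}, following the incoherent case in \cite{BHNOW}.

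\begin{corollary}
The inequalities $D(\rho)\ge D(\rho')$ hold for all $D\in\cD$ iff, for every $\epsilon\in(0,1)$, there are a finite-dimensional catalyst with some Hamiltonian and full-rank state $\tau_1$, and a thermal process taking $\rho_1\otimes\tau_1$ to $((1-\epsilon)\rho'_1+\epsilon\gamma')\otimes\tau_1$.
\end{corollary}
\begin{proof}
For necessity, apply Proposition~\ref{prop:monotones} to the closure of the joint time evolution that includes the catalyst. This torus maps onto $G$, and its complexification maps onto $G_\CC$.

For sufficiency, use Theorem~\ref{thm:catalysis} with $\omega=\gamma'$. The catalyst in its proof is built by tensor products and weighted direct sums from systems whose second state is a Gibbs state. Adding suitable constants to the Hamiltonians of the summands makes its second state a Gibbs state as well. These constants do not change the time evolution of block-diagonal states. Averaging the channel over time translations gives a thermal process.
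\end{proof}

We finish by showing that the complex points are needed.

\begin{proposition}\label{prop:real}
Let $G$ be a compact Lie group, let $\rho,\rho'$ be faithful with $\rho'$ compatible with $\rho$, and let $\omega$ be a full-rank invariant state. Put $\nu=\eta\rho'+(1-\eta)\omega$. For all small $\eta>0$, the inequality $D(\rho)\ge D(\nu)$ holds for every $D\in\cD$, except possibly for the $D^+_{\phi,\psi,x}$ with $x\notin Y$.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:lowrate} there is an $N$ with $J(\nu)\le\eta J(\rho')\le\eta NJ(\rho)$ for all the Fisher informations $J$. For $D^\pm$ consider
\[
\Psi=\log\Tr A+\log\Tr W\bigl(\eta S(\hat A)+(1-\eta)\omega\bigr),
\]
which is pinned for $(\rho,\nu)$ at rate $1$. As $\eta\to0$ it converges, together with its polarization near the diagonal, to $\log(\Tr A\,\Tr W\omega)$. The polynomial $\Tr A\,\Tr W\omega$ satisfies the strong Cauchy--Schwarz condition. So for small $\eta$ the function $\Psi$ is psh, and by \eqref{eq:calabi} its gap is nonnegative in a fixed neighbourhood of the diagonal.

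On $\cZ_2$ and on the pairs with $A\in\CC^\times\rho(Y)$, the function $e^h$ converges uniformly to $|\Tr A\,\Tr W\omega|$ for normalized representatives, because $\rho'(Y)$ is bounded. On these pairs the gap is therefore also positive outside that neighbourhood. Apply the converse part of Proposition~\ref{prop:duality}.
\end{proof}

For an example take $\mathsf H=\mathsf H'=\operatorname{diag}(0,1,2)$ and $\omega=\gamma$. Choose full-rank states with
\[
\langle0|\rho_1|1\rangle\ne0,\qquad\langle0|\rho_1|2\rangle=0,\qquad\langle0|\rho_1'|2\rangle\ne0.
\]
By Proposition~\ref{prop:real}, the transition from $\rho$ to $\nu$ obeys every law in $\cD$ that involves only real times, once $\eta$ is small. In imaginary time, however,
\[
\log\|e^{s\mathsf H}\rho_1e^{-s\mathsf H}\|_1=s+O(1),\qquad\log\|e^{s\mathsf H}\nu_1e^{-s\mathsf H}\|_1=2s+O(1)\qquad(s\to\infty).
\]
These slopes are the highest modes of asymmetry of the two states, in the sense of \cite{MS}. For every $\eta>0$ the exact rate is thus at most $1/2$, and $\nu$ cannot be approached with finite-dimensional full-rank catalysts. Both main theorems would be false with $G$ in place of $G_\CC$.

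\end{document}
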